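# When Can Local Projections Separate Nonlinearity from Volatility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local projections (LPs) that measure sign, size and state effects usually treat the observed shock as independent of the other determinants of the outcome. This fails when the shock has latent stochastic volatility to which the economy responds. I study conditionally Gaussian shocks whose log volatility is an exogenous Gaussian linear process with given coefficients. The rest of the economy is unrestricted. The response at horizon $h$, conditional on the observed history, is identified in every such economy if and only if log volatility at the date of the shock is spanned by the volatility forecasts made $h$ periods later. With AR(1) volatility, this holds at most on impact. With one-factor fractionally integrated volatility, it holds at every horizon. When the condition holds and outcomes have bounded fourth moments, an LP based on the log absolute shock and its leads consistently estimates a positively weighted average curvature. For fractional noise its error is of order $T^{-1/4+o(1)}$, and no estimator improves this exponent uniformly over the same class of economies. (JEL C14, C22, C32)

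## 1 Introduction

Whether a contraction hurts more than an expansion helps, and whether large shocks work differently from small ones, are basic questions in empirical macroeconomics. Researchers answer them by adding nonlinear functions of an observed shock to a local projection. You (2026) compares such specifications in a quadratic vector autoregression (QVAR) with i.i.d. shocks. The best performer there, called *Feas*, includes the squared shock and interactions of the shock with lagged state proxies.

Actual shocks have time-varying volatility (Justiniano and Primiceri, 2008). That volatility is unobserved, and it moves output and prices in its own right (Mumtaz and Zanetti, 2013; Fernández-Villaverde et al., 2015). A large shock of either sign then signals high uncertainty, so an LP can report asymmetry in an economy that is exactly linear in the shock. Can any method tell the two apart?

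This paper answers the question for conditionally Gaussian shocks whose log volatility is an exogenous Gaussian linear process with given coefficients. Outcomes may depend in any way on the histories of the shock, its volatility and any number of other shocks.

The first contribution is a necessary and sufficient condition for identification. Let $\Delta_h$ be the distance from log volatility at date $t$ to the span of the volatility forecasts made at $t+h$. If $\Delta_h=0$, the data determine the response at horizon $h$ for every shock size and observed history. If $\Delta_h>0$, there are two stationary economies with identically distributed observables and different average responses. No choice of regressors, controls or nonparametric method can then work in general.

The second contribution is to say which one-factor volatility processes pass this test. Every ARMA process fails beyond a finite horizon, and the usual AR(1) process fails at every $h\ge1$. Stationary long-memory ARFIMA processes pass at all horizons. Their forecasts retain the whole volatility history, so shocks that arrive after the outcome reveal how the outcome covaries with that history.

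The third contribution is an estimator. It multiplies the outcome by the log absolute shock minus a weighted sum of its leads. The target is a convex average of second derivatives, which equals the coefficient on the squared shock in a QVAR. For outcomes with bounded fourth moments, the estimator is consistent whenever $\Delta_h=0$. It needs no stationarity or mixing condition on the outcome. For fractional noise, its error is $O_p(T^{-1/4+\tau})$ for every $\tau>0$. The exponent $1/4$ is minimax over this class of outcomes, for every horizon and every memory parameter in $(0,1/2)$.

The closest work in macroeconometrics gives LPs a causal interpretation when the shock is independent of the other determinants of the outcome, possibly given observed controls. This includes Gonçalves et al. (2024), Caravello and Martínez-Bruera (2024), Kolesár and Plagborg-Møller (2025) and Winkler (2026). David et al. (2026) need only mean independence, but assume a response that is linear in the shock. Montiel Olea, Plagborg-Møller and Qian (2022) stress that shared volatility violates independence in structural VARs.

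Using future treatments to detect or remove confounding is an established idea; see Sims (1972), Flanders et al. (2011) and Freyaldenhoven, Hansen and Shapiro (2019). Hu and Shum (2012), Miao, Geng and Tchetgen Tchetgen (2018) and Miao et al. (2023) obtain nonparametric identification under completeness assumptions. D'Amour (2019) shows that a known factor model for the treatments does not suffice. Here the confounder is an entire latent history, and the only measurement used is the treatment series itself. To my knowledge, the exact condition and the minimax exponent are new.

Three tools are borrowed. The span of forecasts is the predictor space of stochastic realization theory (Akaike, 1975; Lindquist and Picci, 2015). Douglas, Shapiro and Shields (1970) characterize when it is the whole past. The proof of necessity adapts the Markovian projection of Gyöngy (1986).

Section 2 describes the model and the bias of *Feas*. Section 3 treats identification, Section 4 treats estimation, and Section 5 concludes. All proofs are in the Appendix.

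## 2 Failure of Nonlinear Local Projections under Latent Volatility

### 2.1 Setup

**Model.** The observed shock is

$$
u_t=\sigma_t\varepsilon_t,\qquad \sigma_t=e^{\mu+v_t},\qquad v_t=\sum_{j\ge0}b_j'\eta_{t-j},\qquad 0<\|b\|^2=\sum_j|b_j|^2<\infty. \tag{1}
$$

Here $\eta_t$ is a finite vector of volatility shocks. The economy has a state $S_t$ in a standard Borel space and observed outcomes $y_t$:

$$
S_t=\Gamma_t(S_{t-1},\eta_t,u_t,\xi_t),\qquad y_t=g_t(S_t). \tag{2}
$$

The measurable maps $\Gamma_t,g_t$ are unknown, and $\xi_t$ collects all other shocks. Let $\mathcal F_t$ be generated by $(S_s,\eta_s,\varepsilon_s,\xi_s)_{s\le t}$.

**Assumption 1.** Equations (1) and (2) hold for all integers $t$. The variables $\eta_t$, $\varepsilon_t$, $\xi_t$ and the history $\mathcal F_{t-1}$ are mutually independent, with $\eta_t\sim N(0,I)$ and $\varepsilon_t\sim N(0,1)$.

The state can contain the entire history. The model therefore allows QVAR dynamics, occasionally binding constraints, direct effects of uncertainty, and other shocks that share the volatility $\sigma_t$. It excludes feedback from outcomes to volatility. An economy is *stationary* if the maps are time invariant and the state and shocks are jointly strictly stationary.

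The researcher observes only $(y_t,u_t)$. Write $\mathcal O_t$ for the history of these observables through $t$.

**True Impulse Responses.** Iterating (2) gives $y_{t+h}=\psi_{t,h}(u_t,U)$, where $U$ collects the other inputs. Following Gonçalves et al. (2024) and You (2026), define the conditional average response

$$
\operatorname{CAR}_{t,h}(\delta)=\mathbb E[\psi_{t,h}(u_t+\delta,U)-\psi_{t,h}(u_t,U)\mid\mathcal F_{t-1}],
$$

whenever both terms are integrable. Given $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\eta_t)$, the shock is $N(0,\sigma_t^2)$ and independent of $U$. Shifting a normal density therefore gives

$$
\operatorname{CAR}_{t,h}(\delta)=\mathbb E[y_{t+h}(L_t-1)\mid\mathcal F_{t-1}],\qquad L_t=\exp\Big(\frac{\delta u_t-\delta^2/2}{\sigma_t^2}\Big). \tag{3}
$$

The best mean-square approximation available to any LP is $\mathbb E[\operatorname{CAR}_{t,h}(\delta)\mid\mathcal O_{t-1}]$. Under constant volatility, (3) identifies it at once. Under (1), the weight $L_t$ is unobserved.

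### 2.2 Why the Squared Shock Is Confounded

The specification *Feas* is

$$
y_{t+h}=\theta_{h0}+\theta_{h1}u_t+\theta_{h2}'z_{t-1}u_t+\theta_{h3}u_t^2+\text{controls}+\text{error}.
$$

The proxies $z_{t-1}$ and the controls are $\mathcal F_{t-1}$-measurable and have four moments.

**Proposition 1.** *Under Assumption 1, let $y_t=\sum_{j\ge0}(\beta_ju_{t-j}+a_j'\eta_{t-j})$ with square-summable coefficients, so that $\operatorname{CAR}_{t,h}(\delta)=\beta_h\delta$. Without controls,*

$$
\theta_{h3}=\frac{2\,\mathbb E[\sigma_t^2]\sum_{j\ge0}a_{h+j}'b_j}{\operatorname{Var}(u_t^2)}.
$$

*With any controls that include the ideal variance forecast $\mathbb E[u_t^2\mid\mathcal F_{t-1}]$,*

$$
\theta_{h3}=\frac{2\,\mathbb E[\sigma_t^2]\,a_h'b_0}{\mathbb E\operatorname{Var}(u_t^2\mid\mathcal F_{t-1})}.
$$

The squared shock picks up the effect of uncertainty. The following example shows that the difficulty is not confined to this regression.

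**Example.** Let $v_t$ be AR(1), and let the outcome be zero at odd dates. At even dates, one economy sets $y_t=v_{t-1}$. A second draws $y_t$ from the conditional law of $v_{t-1}$ given $(v_{t-2},v_t,u_{t-1})$.

Given volatility at all even dates, the odd-date pairs $(v_s,u_s)$ are independent. The two economies therefore generate the same law of $(y,u)$. In the first, the shock has no effect. In the second, a larger $|u_{t-1}|$ causes a larger expected outcome.

## 3 Identification from Future Shocks

### 3.1 A Distance Measure for Volatility

As in Harvey, Ruiz and Shephard (1994), take logs:

$$
x_t\equiv\log|u_t|=\bar x+v_t+e_t,\qquad e_t=\log|\varepsilon_t|-\mathbb E\log|\varepsilon_t|,
$$

where $\bar x=\mathbb E x_t$. Shocks after date $t$ cannot affect $y_t$. They depend on $\mathcal F_t$ only through the forecasts

$$
m_{t,k}=\mathbb E[v_{t+k}\mid\mathcal F_t]=\sum_{j\ge0}b_{j+k}'\eta_{t-j},\qquad k\ge1.
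$$

**Definition 1.** For a finite sequence of weights $\alpha=(\alpha_1,\ldots,\alpha_n)$, let

$$
\Delta_h(\alpha)=\Big\|v_t-\sum_k\alpha_km_{t+h,k}\Big\|_{L^2},\qquad \Delta_h=\inf_\alpha\Delta_h(\alpha).
$$

Thus $\Delta_h$ measures how much of $v_t$ the forecasts have lost after $h$ periods. It depends only on $b$.

**Definition 2.** Horizon $h$ is *identified* if any two economies that satisfy Assumption 1 with the given $(\mu,b)$, and have the same law of observables, have the same $\mathbb E[\operatorname{CAR}_{t,h}(\delta)\mid\mathcal O_{t-1}]$ for all $t$ and $\delta$ at which it is defined.

When $\eta_t$ is the scalar Wold innovation of $v_t$, treating $(\mu,b)$ as given costs nothing. The mean and autocovariances of $x_t$ determine both, because $e_t$ is white noise with a known law.

### 3.2 Analytic Results

**Theorem 1 (Identification).** *Under Assumption 1, horizon $h$ is identified if and only if $\Delta_h=0$. More precisely:*

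*(i) If $\Delta_h=0$, the law of observables determines the joint law of $\sigma_t$ and $(y_s,u_s)_{s\le t+h}$.*

*(ii) If $\Delta_h>0$, then for every $\delta\ne0$ there are two stationary economies with the same law of observables and different values of $\mathbb E[\operatorname{CAR}_{t,h}(\delta)]$. Their outcomes are scalar and have all moments. There is also such a pair with different values of $\mathbb E[y_{t+h}e_t]$.*

Part (i) does not recover the realized volatility path, which stays hidden behind the noise $e_t$. It recovers the joint distribution, which is all that (3) requires.

For scalar $\eta_t$, call $b$ *cyclic* if the sequences $(b_k,b_{k+1},\ldots)$, $k\ge0$, span a dense subspace of $\ell^2$. Write $b(z)=\sum_jb_jz^j$.

**Corollary 1 (Short and long memory).** *Maintain Assumption 1 with scalar $\eta_t$.*

*(i) Every horizon is identified if and only if $b$ is cyclic. In that case the law of observables determines the law of the whole process $(y_t,u_t,\eta_t)$.*

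*(ii) If $b(z)$ is rational, only finitely many horizons are identified. If $v_t$ is a stable autoregression of exact order $p$ with innovation proportional to $\eta_t$, they are $h=0,\ldots,p-1$.*

*(iii) Every horizon is identified if $b(z)=r(z)(1-z)^{-d}$, where $0<d<1/2$ and $r\not\equiv0$ is rational with no poles in the closed unit disc.*

In the cyclic case, a single shock series thus separates the nonlinear effects of the shock from the effects of its uncertainty, with no functional form for either. For an AR(1) process with root $\rho\ne0$ and the timing in part (ii), $\Delta_h=\|b\|\sqrt{1-\rho^{2h}}$.

**Remark 1 (Advance information).** If agents learn volatility $\ell$ periods early, the Wold coefficients are preceded by $\ell$ zeros. In the cyclic case $\ell$ need not be known. To compare two economies, apply the proof of Theorem 1(i) to the Wold representation, using only shocks dated after $t+h$ plus the larger value of $\ell$.

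**Remark 2 (Several factors).** Theorem 1 allows several volatility shocks, but Corollary 1 concerns one. Suppose $v_t$ has an additional independent AR(1) component, to which the economy may respond separately. The forecasts lose part of that component, so $\Delta_h>0$ for $h\ge1$. Long memory in one component is therefore not enough.

## 4 Estimation

From here on $y_t$ is scalar. Let $\mathcal E$ be the class of economies that satisfy Assumption 1 with the given $(\mu,b)$ and have $\sup_t\mathbb E y_t^4\le1$. The bound of one is a normalization, and stationarity is not required.

### 4.1 A Lead-Corrected Specification

**Target.** Define

$$
q_{t,h}=\sigma_t^{-2}\,\mathbb E[y_{t+h}e_t\mid\mathcal G_t],\qquad
\bar q_h=\frac{\sum_{t=1}^T\sigma_t^2q_{t,h}}{\sum_{t=1}^T\sigma_t^2}.
$$

Let $\Psi_{t,h}(u)=\mathbb E[\psi_{t,h}(u,U)\mid\mathcal G_t]$ be the conditional structural function. The next result is a second-derivative version of the weighting formulas in Yitzhaki (1996) and Kolesár and Plagborg-Møller (2025).

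**Proposition 2.** *Consider an economy in $\mathcal E$. If $\Psi_{t,h}$ has a continuous, polynomially bounded second derivative, then*

$$
q_{t,h}=\int\tfrac12\Psi_{t,h}''(\sigma_tz)\,w(z)\,dz,\qquad
w(z)=\operatorname{Cov}\big((|\varepsilon_t|-|z|)^+,\log|\varepsilon_t|\big),
$$

*and $w$ is a probability density.*

So $\bar q_h$ is zero when responses are linear in the shock, whatever the effects of uncertainty. In a QVAR driven by $u_t$, it equals the coefficient on $\delta^2$ in the true response.

**Estimator.** For weights with $\sum_k\alpha_k=1$, let

$$
\hat q_h(\alpha)=\frac{\sum_{t=1}^Ty_{t+h}\big(\log|u_t|-\sum_k\alpha_k\log|u_{t+h+k}|\big)}{\sum_{t=1}^Tu_t^2}. \tag{4}
$$

The leads remove the covariance of the outcome with $v_t$ and leave its covariance with $e_t$. For example, with AR(1) volatility and $h=0$, the weights $\alpha=((1+\rho)/\rho,\,-1/\rho)$ do so exactly.

In general, better cancellation requires larger weights and adds noise. Let $\alpha_T$ minimize the convex criterion

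$$
B_T(\alpha)=\Delta_h(\alpha)+T^{-1/2}\sum_kk|\alpha_k|
$$

over weights that sum to one and use at most $\sqrt T$ leads.

**Theorem 2 (Consistency).** *Fix $h$. Uniformly over $\mathcal E$ and over nonrandom weights that sum to one,*

$$
\hat q_h(\alpha)-\bar q_h=O_p(B_T(\alpha)).
$$

*Moreover, $B_T(\alpha_T)\to\Delta_h$. Hence $\hat q_h(\alpha_T)$ is uniformly consistent at every identified horizon.*

At other horizons, the theorem bounds the order of the remaining error by $\Delta_h$.

### 4.2 Attainable Precision under Long Memory

Theorem 1(i) involves a deconvolution, which might suggest logarithmic rates. For average curvature, the rate is polynomial.

**Theorem 3 (Minimax exponent).** *Let $\eta_t$ be scalar and $b(z)=b_0(1-z)^{-d}$, with $b_0>0$ and $0<d<1/2$. Fix $h\ge0$ and $0<\tau<1/4$.*

*(i) Uniformly over $\mathcal E$,*

$$
\hat q_h(\alpha_T)-\bar q_h=O_p(T^{-1/4+\tau}).
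$$

*The same rate holds if $B_T$ is minimized over at most $T^{\tau/2}$ leads with $b$ replaced by any estimate $\hat b$, computed from the shocks, such that $\|\hat b-b\|=O_p(T^{-1/2})$.*

*(ii) For every sequence of estimators $\tilde q_T$, even one that uses $(\mu,b)$ and the entire shock path,*

$$
\limsup_{T\to\infty}\ \sup_{\mathcal E}\ \mathbb P\big(|\tilde q_T-\bar q_h|>T^{-1/4-\tau}\big)\ge\tfrac13.
$$

The exponent has a simple source. A combination of past volatility shocks can have covariance of about $\sqrt\lambda$ with $v_t$ while leaving a trace of only $\lambda$ on volatility after $t+h$. The data detect that trace only if $\lambda$ exceeds about $T^{-1/2}$.

## 5 Conclusion

Under exogenous log-Gaussian volatility and conditionally Gaussian shocks, the dynamics of volatility decide whether nonlinear impulse responses are identified in an otherwise unrestricted economy. The results suggest three steps for applied work.

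1. *Model the volatility of the shock first.* Proposition 1 shows that a nonzero coefficient on $u_t^2$ need not indicate asymmetry.
2. *Compute $\Delta_h$ for the maintained volatility model.* Where it is positive, identification requires further restrictions on the economy or further data.
3. *Report the lead-corrected estimate (4) beside the usual one.* The criterion $B_T$ gives the order of its error.

The rate results concern average curvature. Rates for the full response function remain open, as does identification when outcomes feed back into volatility.

## References

Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM Journal on Control* 13, 162–173.

Caravello, T. and P. Martínez-Bruera (2024). Disentangling sign and size non-linearities. Working paper.

D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding. *Proceedings of AISTATS*.

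David, J., R. Giacomini, X. Jiao and W. Wang (2026). Causal state-dependent local projections. arXiv:2605.05404.

Douglas, R., H. Shapiro and A. Shields (1970). Cyclic vectors and invariant subspaces for the backward shift operator. *Annales de l'Institut Fourier* 20, 37–76.

Fernández-Villaverde, J., P. Guerrón-Quintana, K. Kuester and J. Rubio-Ramírez (2015). Fiscal volatility shocks and economic activity. *American Economic Review* 105, 3352–3384.

Flanders, W. D., et al. (2011). A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* 22, 59–67.

Freyaldenhoven, S., C. Hansen and J. Shapiro (2019). Pre-event trends in the panel event-study design. *American Economic Review* 109, 3307–3338.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gonçalves, S., A. M. Herrera, L. Kilian and E. Pesavento (2024). State-dependent local projections. *Journal of Econometrics* 244, 105702.

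Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields* 71, 501–516.

Harvey, A., E. Ruiz and N. Shephard (1994). Multivariate stochastic variance models. *Review of Economic Studies* 61, 247–264.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171, 32–44.

Justiniano, A. and G. Primiceri (2008). The time-varying volatility of macroeconomic fluctuations. *American Economic Review* 98, 604–641.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics* 49, 214–224.

Kolesár, M. and M. Plagborg-Møller (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. *Journal of Business & Economic Statistics* 43, 737–754.

Lindquist, A. and G. Picci (2015). *Linear Stochastic Systems*. Springer.

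Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Miao, W., W. Hu, E. Ogburn and X.-H. Zhou (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association* 118, 1953–1967.

Montiel Olea, J. L., M. Plagborg-Møller and E. Qian (2022). SVAR identification from higher moments: has the simultaneous causality problem been solved? *AEA Papers and Proceedings* 112, 481–485.

Mumtaz, H. and F. Zanetti (2013). The impact of the volatility of monetary policy shocks. *Journal of Money, Credit and Banking* 45, 535–558.

Sims, C. (1972). Money, income, and causality. *American Economic Review* 62, 540–552.

Winkler, V. (2026). State-dependent local projections and vector autoregressions. arXiv:2601.01622.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *Journal of Business & Economic Statistics* 14, 478–486.

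You, Z. (2026). How well are state-dependent local projections capturing nonlinearities? arXiv:2602.14455.

## Appendix: Proofs

The positive constants $c$ and $C$ may change between lines. They never depend on $T$ or on the economy.

Let $\mathcal H_t$ be the closed span in $L^2$ of the components of $\eta_s$, $s\le t$. Let $\mathcal P_t$ be the closed span of $m_{t,k}$, $k\ge1$, and put $\mathcal N_t=\mathcal H_t\ominus\mathcal P_t$.

The space $\mathcal N_t$ consists of the elements of $\mathcal H_t$ that are uncorrelated with every $v_s$, $s>t$. Hence these spaces increase with $t$, and their intersection is $\{0\}$. The distance $\Delta_h$ is the norm of the projection of $v_0$ on $\mathcal N_h$, so it is nondecreasing in $h$.

### A.1 Proof of Proposition 1

The regressors $u_t$ and $z_{t-1}u_t$ are odd in $\varepsilon_t$. They are therefore orthogonal to $u_t^2$, the constant and the controls. Thus $\theta_{h3}=\mathbb E[y_{t+h}r_t]/\mathbb E r_t^2$, where $r_t=u_t^2-\mathbb Eu_t^2$ in the first case and $r_t=u_t^2-\mathbb E[u_t^2\mid\mathcal F_{t-1}]$ in the second.

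In both cases $\mathbb E[u_sr_t]=0$ for all $s$. Gaussian integration by parts gives $\mathbb E[\eta_{t-j}u_t^2]=2b_j\mathbb E\sigma_t^2$ for $j\ge0$, and later volatility shocks are independent of $r_t$. All $j\ge0$ contribute in the first case. Only $j=0$ contributes in the second. ∎

### A.2 Proof of Theorem 1

**Proof of (i).** Put $s=t+h$ and let $Z$ be bounded and $\mathcal O_s$-measurable. For finite weights $\alpha$, write

$$
\sum_k\alpha_kx_{s+k}=P(\alpha)+Q(\alpha),\qquad P(\alpha)=\sum_k\alpha_km_{s,k}.
$$

The remainder $Q(\alpha)$ is independent of $\mathcal F_s$, and its law depends only on $(\mu,b,\alpha)$. It is the sum of a Gaussian variable and the independent terms $\alpha_k\log|\varepsilon_{s+k}|$. For real $\omega$,

$$
\mathbb E|\varepsilon_t|^{i\omega}=\pi^{-1/2}\,2^{i\omega/2}\,\Gamma\big((1+i\omega)/2\big)\ne0.
$$

Therefore

$$
\mathbb E[Ze^{iP(\alpha)}]=\frac{\mathbb E[Z\exp(i\sum_k\alpha_kx_{s+k})]}{\mathbb Ee^{iQ(\alpha)}}
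$$

is determined by the law of observables. Taking limits in $L^2$ determines $\mathbb E[Ze^{iP}]$ for every $P\in\mathcal P_s$.

If $\Delta_h=0$, we may take $P=\omega v_t$ for any real $\omega$. Uniqueness of Fourier transforms gives the joint law of $v_t$ and the observables through $s$. By (3), this law determines

$$
\mathbb E[\operatorname{CAR}_{t,h}(\delta)\mid\mathcal O_{t-1}]=\mathbb E[y_{t+h}(L_t-1)\mid\mathcal O_{t-1}].
$$

**Proof of (ii).** Let $R_t=L_t-1$ for the first claim and $R_t=e_t$ for the second. The parameter is $\mathbb E[y_{t+h}R_t]$ in both cases. The variable $R_t=R(u_t,v_t)$ is integrable and has two further properties.

- For almost every $u$, the map $v\mapsto R(u,v)$ is injective.
- The derivative $\partial_v\tanh R(u,v)$ is uniformly bounded. In the first case it equals $-2L\log L\,\operatorname{sech}^2(L-1)$.

*Step 1: two equivalent economies.* Economy A sets

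$$
y_t=\tanh R_{t-h}+\zeta_t,
$$

where $\zeta_t\sim N(0,1)$ is a component of $\xi_t$. Let $m_t=(m_{t,k})_{k\ge1}$ and

$$
X_t=\big((y_{t-j})_{j\ge1},\,(u_{t-j})_{j\ge0},\,m_t\big).
$$

Let $K(\cdot\mid X_t)$ be a regular conditional law of $R_{t-h}$ given $X_t$ in economy A. By stationarity, one kernel serves for all $t$.

Economy B has state $S_t=(X_t,y_t)$. It forms $X_t$ from $S_{t-1}$, $\eta_t$ and $u_t$, using

$$
m_{t,k}=m_{t-1,k+1}+b_k'\eta_t,\qquad u_t=\exp(\mu+m_{t-1,1}+b_0'\eta_t)\,\varepsilon_t. \tag{A.1}
$$

It then uses a further independent component of $\xi_t$ to draw $\tilde R_{t-h}$ from $K(\cdot\mid X_t)$, and sets $y_t=\tanh\tilde R_{t-h}+\zeta_t$.

Equations (A.1) also hold in A. So if $S_{t-1}$ has its law under A, then so do $X_t$ and $S_t$. That law is invariant for the transition of B, and Kolmogorov's extension theorem gives a stationary version of B on all integers.

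Iterating (A.1) in this version gives

$$
m_{t,k}=\sum_{j<n}b_{j+k}'\eta_{t-j}+m_{t-n,k+n}.
$$

The last term has mean zero and variance $\sum_{j\ge k+n}|b_j|^2\to0$. Hence B satisfies (1) and Assumption 1. Its state contains the observed history, so it has the same law of observables as A.

*Step 2: equal parameters would reveal volatility.* Work in B, where $\tilde R_0$ and $R_0$ have the same marginal law. The parameter in A minus the parameter in B is $\mathbb E[R_0(\tanh R_0-\tanh\tilde R_0)]$.

The function $r\mapsto\int_0^rs\operatorname{sech}^2s\,ds$ is bounded and has the same mean at $R_0$ and $\tilde R_0$. The difference of parameters therefore equals

$$
\mathbb E\int_{\tilde R_0}^{R_0}(R_0-s)\operatorname{sech}^2s\,ds.
$$

This is strictly positive unless $\tilde R_0=R_0$ almost surely.

Given $X_h$, the draw $\tilde R_0$ is independent of $R_0$. Equality would thus force $K(\cdot\mid X_h)$ to be a point mass almost surely. Then in economy A, $R_0$ would be a function of $X_h$, and by injectivity so would $v_0$.

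*Step 3: volatility is not revealed.* Work in A. We have $\mathcal N_h=\bigoplus_{s\le h}(\mathcal N_s\ominus\mathcal N_{s-1})$. Since $\Delta_h>0$, one summand contains a unit-variance variable $W$ that is correlated with $v_0$.

Put $c_r=\operatorname{Cov}(v_r,W)$, so that $c_0\ne0$. The time shifts of $W$ are orthonormal, and Bessel's inequality gives $\sum_rc_r^2\le\|b\|^2$. Let $\tilde v_r=v_r-c_rW$. By joint normality, $W$ is independent of $(\tilde v,m_h)$.

Given $(\tilde v,m_h)$ and $W=w$, the pairs $(u_r,y_{r+h})$ are independent across $r$. Their laws are $Q_{\tilde v_r+c_rw}$, where $Q_v$ has a positive density and Fisher information

$$
2+\mathbb E_v\big[(\partial_v\tanh R(u,v))^2\big]\le C.
$$

The squared Hellinger distances between the factors at $w$ and $w'$ thus sum to at most $C(w-w')^2\sum_rc_r^2<\infty$.

Kakutani's (1948) theorem states that products of pairwise equivalent laws are equivalent when this sum is finite. The conditional laws of the observables at different $w$ are therefore equivalent.

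If $v_0=\tilde v_0+c_0W$ were a function of $X_h$, then $W$ would be a function of $(\tilde v,m_h)$ and the observables. These conditional laws would be mutually singular for almost all pairs $(w,w')$, a contradiction. By Step 2, the parameters differ. ∎

### A.3 Proof of Corollary 1

**(i)** The variable $\sum_ja_j\eta_{t-j}$ lies in $\mathcal N_t$ exactly when

$$
\sum_ja_jb_{j+k}=0\quad\text{for all }k\ge1. \tag{A.2}
$$

If $a$ satisfies (A.2), then $(0,a_0,a_1,\ldots)$ satisfies it for $k=0$ as well. So $\mathcal N_t=\{0\}$ if and only if $b$ is cyclic. In that case $\mathcal P_t=\mathcal H_t$. Every $\Delta_h$ is then zero, and the proof of Theorem 1(i) gives the joint law with $\eta$.

Conversely, suppose every $\Delta_h$ is zero. Each element of $\mathcal N_t$ is then uncorrelated with $v_s$ at all dates, so $a(z)\overline{b(z)}=0$ almost everywhere on the unit circle. A nonzero Hardy function is nonzero almost everywhere there. Hence $a=0$.

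**(ii)** For rational $b$, the space $\mathcal P_t$ is finite dimensional. The variables $v_t,v_{t-1},\ldots$ are linearly independent, so it contains only finitely many of them.

For an AR($p$) process, $\mathcal P_t\subseteq\operatorname{span}(v_t,\ldots,v_{t-p+1})$. Take date-$t$ expectations of the autoregression at dates $t+p,\ldots,t+1$, in that order. Because the last coefficient is nonzero, this places $v_t,\ldots,v_{t-p+1}$ in $\mathcal P_t$ one after another.

**(iii)** For $b(z)=b_0(1-z)^{-d}$ with $b_0>0$, the beta integral gives

$$
b_j=\int_0^1x^j\,\nu(dx),\qquad \nu(dx)=\frac{b_0\,x^{d-1}(1-x)^{-d}}{\Gamma(d)\Gamma(1-d)}\,dx. \tag{A.3}
$$

Let $a\in\ell^2$ satisfy (A.2), and put $a(x)=\sum_ja_jx^j$. Since $\sum_j|a_j|b_j<\infty$, the signed measure $xa(x)\nu(dx)$ is finite. All its moments vanish, so $a=0$ and $b$ is cyclic.

By Douglas, Shapiro and Shields (1970, Theorem 2.2.1), a function in the Hardy space $H^2$ is noncyclic exactly when its boundary values agree almost everywhere with those of a quotient of bounded analytic functions on $\{1<|z|\le\infty\}$. Division by a nonzero rational function preserves this boundary property. If $r(z)(1-z)^{-d}$ were noncyclic, then $(1-z)^{-d}$ would be too. ∎

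### A.4 Proof of Proposition 2

Condition on $\mathcal G_t$ and drop subscripts. Taylor's formula gives

$$
\Psi(\sigma\varepsilon)=\Psi(0)+\Psi'(0)\sigma\varepsilon+\sigma^2\!\int_0^\infty\!\big[\Psi''(\sigma z)(\varepsilon-z)^++\Psi''(-\sigma z)(-\varepsilon-z)^+\big]dz.
$$

Multiply by $e$ and take expectations. The first two terms vanish. By symmetry, $\mathbb E[(\pm\varepsilon-z)^+e]=w(z)/2$ for $z\ge0$, which yields the formula.

The weight is a covariance of two increasing functions of $|\varepsilon|$, so it is nonnegative. Its integral is $\operatorname{Cov}(\varepsilon^2,\log|\varepsilon|)$, which equals one by integration by parts. ∎

### A.5 Proof of Theorem 2

Put $r_t(\alpha)=v_t-\sum_k\alpha_km_{t+h,k}$ and $\kappa_T=T^{-1}\sum_t\sigma_t^2q_{t,h}$. Since the weights sum to one, $T^{-1}$ times the numerator of (4) equals

$$
\kappa_T+M_0+T^{-1}\sum_ty_{t+h}r_t(\alpha)-\sum_{k\ge1}\alpha_kM_k, \tag{A.4}
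$$

where

$$
M_0=T^{-1}\sum_t\big(y_{t+h}e_t-\mathbb E[y_{t+h}e_t\mid\mathcal G_t]\big),
$$

$$
M_k=T^{-1}\sum_ty_{t+h}\Big(e_{t+h+k}+\sum_{j<k}b_j'\eta_{t+h+k-j}\Big).
$$

The summands of $M_0$ have bounded variance and are uncorrelated at distances greater than $h$. Hence $\|M_0\|_{L^2}\le CT^{-1/2}$.

For $k\ge1$, $M_k$ is a sum of $k+1$ averages of martingale differences, so $\|M_k\|_{L^2}\le CkT^{-1/2}$. Cauchy–Schwarz gives $\mathbb E|y_{t+h}r_t(\alpha)|\le\Delta_h(\alpha)$. Because $\sum_kk|\alpha_k|\ge1$, expression (A.4) differs from $\kappa_T$ by at most $CB_T(\alpha)$ in $L^1$.

Both $T^{-1}\sum_tu_t^2$ and $T^{-1}\sum_t\sigma_t^2$ converge to $\mathbb E\sigma_t^2>0$ by the ergodic theorem. Their difference is a martingale average of order $T^{-1/2}$, and their joint law is the same in every economy. Since $\mathbb E|\kappa_T|\le C$, the first claim follows.

Finally, $\|m_{t,k}\|_{L^2}\to0$ as $k\to\infty$. Any finite weights can thus be made to sum to one by adding a distant lead, with an arbitrarily small change in $\Delta_h(\alpha)$. For fixed weights, $B_T(\alpha)\to\Delta_h(\alpha)$. Together with $B_T\ge\Delta_h$, this proves the second claim. ∎

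### A.6 Lemma 1

For the rest of the Appendix, $b$ is as in Theorem 3 and $\nu$ is as in (A.3). Identify a sequence $a$ with its power series, write $\|a\|$ for its $\ell^2$ norm, and let $a_{<n}$ retain the terms of degree below $n$. Write $\alpha(x)=\sum_{k\ge1}\alpha_kx^k$.

For $W(a)=\sum_ja_j\eta_{h-j}$, equation (A.3) gives

$$
\Lambda(a)\equiv\operatorname{Cov}(W(a),v_0)=\int x^{-h}(a-a_{<h})\,d\nu,\qquad
\operatorname{Cov}(W(a),v_{h+k})=\int x^ka\,d\nu.
$$

Consequently,

$$
\Delta_h(\alpha)=\sup_{\|a\|\le1}\Big\{\Lambda(a)-\int a\alpha\,d\nu\Big\}.
$$

For an integer $N\ge6$, put $\nu_N(dx)=x(1-x)^N\nu(dx)$ and $J(a)=\int a^2\,d\nu_N$.

**Lemma 1.** *For every $\tau>0$ and all large $T$, some weights with at most $T^\tau$ leads sum to one and satisfy $B_T(\alpha)\le CT^{-1/4+\tau}$.*

*Proof.* Fix $0<s<1/16$ and put $\theta=\log16/\log(1/s)$. For $\|a\|\le1$, let $A_s=\max_{|z|\le s}|a(z)|$. Note that $J(a)\le C$.

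*Step 1: a bound near the origin.* A polynomial $p$ of degree below $n$ satisfies

$$
\max_{|z|\le s}|p(z)|\le C\,16^n\|p\|_{L^2[s/2,s]}.
$$

To see this, expand $p$ in the Legendre polynomials $P_k(4z/s-3)$, which are bounded by $15^k$ on this disc.

On the same disc, $|a-a_{<n}|\le2s^n$. The density of $\nu_N$ is bounded below on $[s/2,s]$, so $A_s\le C16^n(J(a)^{1/2}+s^n)$. Choosing $s^n$ comparable to $J(a)^{1/2}$ gives $A_s\le CJ(a)^{(1-\theta)/2}$.

*Step 2: removing the contribution near one.* Let $\alpha^0(x)$ be $x$ times the Taylor polynomial of degree $N-1$ of $x^{-h-1}$ at $1$. Then $\alpha^0(1)=1$, and $|x^{-h}-\alpha^0(x)|\le Cx^{-h}(1-x)^N$ on $(0,1)$. We have

$$
\Lambda(a)-\int a\alpha^0d\nu=\int(a-a_{<h})(x^{-h}-\alpha^0)\,d\nu-\int a_{<h}\alpha^0d\nu.
$$

Cauchy's estimates give $|a_{<h}|\le CA_s$ on the unit disc. The maximum principle gives $x^{-h}|a-a_{<h}|\le CA_s$ on $(0,s]$. The remaining integral of $|a|(1-x)^N$ over $[s,1)$ is at most $CJ(a)^{1/2}$. Hence

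$$
\Big|\Lambda(a)-\int a\alpha^0d\nu\Big|\le CJ(a)^{(1-\theta)/2}. \tag{A.5}
$$

*Step 3: duality.* Consider the compact convex set

$$
\mathcal A=\{x(1-x)^Np(x):\deg p<n,\ \|p\|\le1\}.
$$

Take $p=a_{<n}$, and use $2ap\ge a^2-(a-p)^2$ and $(a-p)^2\le x^{2n}/(1-x^2)$. This gives

$$
\max_{\alpha\in\mathcal A}\int a\alpha\,d\nu\ge\tfrac12J(a)-Cn^{1-N}.
$$

For $D\ge1$, the dual formula for the distance to a convex set and (A.5) yield

$$
\begin{aligned}
\min_{\alpha\in\mathcal A}\Delta_h(\alpha^0+D\alpha)
&\le\sup_{J\ge0}\big\{CJ^{(1-\theta)/2}-DJ/2\big\}+CDn^{1-N}\\
&\le CD^{-(1-\theta)/(1+\theta)}+CDn^{1-N}.
\end{aligned}
$$

The weights $\alpha^0+D\alpha$ sum to one and use at most $n+N$ leads. Their second term in $B_T$ is at most $CDn^{3/2}T^{-1/2}$.

Set $D=T^{1/4}$ and $n=\lceil T^{1/(2N-2)}\rceil$. Taking $s$ small and $N$ large proves the lemma. ∎

### A.7 Lemma 2

**Lemma 2.** *Fix $N\ge6$. Along some sequence $\lambda\to0$, there are polynomials $a$ of degree at most $C\lambda^{-2/(N-1)}$ such that*

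$$
\|a\|\le1,\qquad \Lambda(a)\ge\frac{c\sqrt\lambda}{\log(1/\lambda)},\qquad \sum_{k\ge1}\operatorname{Cov}(W(a),v_{h+k})^2\le C\lambda^2.
$$

*Proof.* Let $H$ have entries $H_{ij}=\int x^{i+j}d\nu_N\le C(1+i+j)^{-N}$. It is a bounded operator on $\ell^2$. It is positive and injective, because $\langle Hg,g\rangle=J(g)$.

Let $f\in\ell^2$ represent the functional $g\mapsto\Lambda((1-x)^Ng)$, and let $\mu_f$ be its spectral measure under $H$. I claim that $\int\lambda^{-1}d\mu_f=\infty$.

Otherwise $|\langle f,g\rangle|\le CJ(g)^{1/2}$ for all $g$. Taking $g=x^hp$ would give

$$
\Big|\int p\,(1-x)^Nd\nu\Big|^2\le C\int p^2x^{2h+1}(1-x)^Nd\nu
$$

for all polynomials $p$, and hence for all continuous $p$ on $[0,1]$. With $p=\min(x^{-2h-1},D)$, this bounds $\int p\,(1-x)^Nd\nu$ uniformly in $D$. That integral diverges as $D\to\infty$, which proves the claim.

It follows that $\mu_f((\lambda/2,\lambda])\ge\lambda/k^2$ for infinitely many $\lambda=2^{-k}$. Let $g$ be the normalized spectral projection of $f$ on such an interval. Then

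$$
\langle f,g\rangle\ge\sqrt\lambda/k,\qquad \|Hg\|\le\lambda,\qquad g=H\tilde g\ \text{ with }\|\tilde g\|\le2/\lambda.
$$

The bound on the entries of $H$ gives $\|g-g_{<n}\|\le Cn^{1-N}/\lambda$. This is at most $C\lambda$ for $n=\lceil\lambda^{-2/(N-1)}\rceil$.

Set $a=2^{-N}(1-x)^Ng_{<n}$. Then $\|a\|\le1$ and $\Lambda(a)\ge2^{-N}(\sqrt\lambda/k-C\lambda)$. The sum of squared covariances equals $4^{-N}\|Hg_{<n}\|^2\le C\lambda^2$. ∎

### A.8 Proof of Theorem 3

**Proof of (i).** For known $b$, combine Theorem 2 and Lemma 1.

For estimated $b$, let $n=\lfloor T^{\tau/2}\rfloor$. Expand $r_t(\alpha)$ in an orthonormal basis of the span of $v_t,m_{t+h,1},\ldots,m_{t+h,n}$. This shows that the third term of (A.4) is at most $O_p(n)\Delta_h(\alpha)$, simultaneously for all $\alpha$ with $n$ leads. Also $\sum_{k=1}^n|M_k|/k=O_p(nT^{-1/2})$. So the estimation error is at most $O_p(n)B_T(\alpha)$, simultaneously for all such weights that sum to one.

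Let $\hat B_T$ be the criterion computed from $\hat b$. Then

$$
|\hat B_T(\alpha)-B_T(\alpha)|\le\Big(1+\sum_k|\alpha_k|\Big)\|\hat b-b\|\le O_p(1)\min\{B_T(\alpha),\hat B_T(\alpha)\}.
$$

Its minimizer $\hat\alpha$ therefore satisfies $B_T(\hat\alpha)\le O_p(1)\min_\alpha B_T(\alpha)$. Apply Lemma 1 with $\tau/2$.

**Proof of (ii).** Fix $N\ge6$ with $2/(N-1)<\tau$, and take $\lambda$ and $a$ from Lemma 2. Put

$$
\ell=\deg a+h+1,\qquad M=\lfloor c_0\lambda^{-2}\rfloor,\qquad T=M\ell,
$$

where $c_0$ is a small constant. For $i=1,\ldots,M$, let block $i$ consist of the $\ell$ dates ending at $t_i=i\ell+h$.

*Step 1: an auxiliary law.* With $\zeta_t$ a standard normal component of $\xi_t$, define

$$
W_i=\sum_ja_j\eta_{t_i-j}+(1-\|a\|^2)^{1/2}\zeta_{t_i}.
$$

These variables are i.i.d. standard normal. Put $c_{t,i}=\operatorname{Cov}(v_t,W_i)$. This is zero before block $i$ and equals $\Lambda(a)$ at $t=i\ell$.

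The process $\tilde v_t=v_t-\sum_ic_{t,i}W_i$ is independent of $(W_i)$. Its values on block $i$ are known to the economy at date $t_i$.

Set $v_t^\circ=\tilde v_t+c_{t,i}W_i$ on block $i$, and $v_t^\circ=\tilde v_t$ outside the blocks. Lemma 2 gives

$$
\sum_t\mathbb E(v_t-v_t^\circ)^2\le CM\lambda^2. \tag{A.6}
$$

Let $\mathbb P^\circ$ be the law of $(\eta,\xi,u)$ when $u_t$ is generated with $v_t^\circ$ in place of $v_t$. Given $(\eta,\xi)$, the shocks are independent normals under both laws. The squared Hellinger distance between these conditional laws is at most $C\sum_t(v_t-v_t^\circ)^2$. By (A.6), a small enough $c_0$ makes the total variation distance between $\mathbb P^\circ$ and the true law at most $1/20$.

*Step 2: two economies.* Let $Z_i=(u_te^{-\tilde v_t})_{t\in\text{block }i}$. Economy A sets $y_{t_i}=\tanh W_i$. Economy B draws $\tilde W_i$ from the $\mathbb P^\circ$-conditional law of $W_i$ given $Z_i$, and sets $y_{t_i}=\tanh\tilde W_i$. All other outcomes are zero. Both economies belong to $\mathcal E$.

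Under $\mathbb P^\circ$, the triples $(W_i,Z_i,\tilde W_i)$ are i.i.d. They are independent of $\tilde v$ and of the shocks outside the blocks. Moreover, $(\tilde W_i,Z_i)$ has the law of $(W_i,Z_i)$.

The observables of A and B thus have the same law under $\mathbb P^\circ$. Their true laws differ by at most $1/10$ in total variation.

*Step 3: separated targets.* In A the outcome does not depend on $u$, so $\bar q_h=0$.

For B, let $e_i^\circ=x_{i\ell}-\bar x-v^\circ_{i\ell}$. The sum $e_i^\circ+\Lambda(a)W_i$ is a function of $Z_i$. Under $\mathbb P^\circ$, $e_i^\circ$ has mean zero and is independent of $W_i$. Therefore

$$
\gamma\equiv\mathbb E^\circ[e_i^\circ\tanh\tilde W_i]
=\Lambda(a)\,\mathbb E^\circ\operatorname{Cov}(\tanh W_i,W_i\mid Z_i).
$$

Since $\tanh$ is increasing and 1-Lipschitz, this conditional covariance is at least $\operatorname{Var}(\tanh W_i\mid Z_i)$.

The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error of any estimator of $\tanh W_i$ from below by $(\mathbb E\operatorname{sech}^2W_i)^2/(1+I)$. Here $I$ is the Fisher information in $Z_i$:

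$$
I=2\sum_{t\in\text{block }i}c_{t,i}^2\le2\ell\|b\|^2.
$$

Hence $\gamma\ge c\sqrt\lambda/(\ell\log(1/\lambda))$. Because $\ell\le C\lambda^{-2/5}$, we have $\sqrt M\gamma\to\infty$.

By Chebyshev's inequality under $\mathbb P^\circ$ and Step 1, the event $\sum_iy_{t_i}e_i^\circ\ge\frac34M\gamma$ has true probability at least $0.95-o(1)$.

Replacing $e_i^\circ$ by $e_{i\ell}$ changes this sum by $O_p(\sqrt M)$, by (A.6) and Cauchy–Schwarz. Replacing each term by its conditional mean given $\mathcal G_{i\ell}$ changes it by a further $O_p(\sqrt M)$, because the differences are uncorrelated. Markov's inequality gives $\sum_{t=1}^T\sigma_t^2\le20\,T\,\mathbb E\sigma_t^2$ with probability at least $0.95$.

So in B, with probability at least $0.9-o(1)$,

$$
\bar q_h\ge\frac{c\gamma}{\ell}\ge\frac{c\sqrt\lambda}{\ell^2\log(1/\lambda)}>2T^{-1/4-\tau}.
$$

The last inequality holds for small $\lambda$, since $\lambda\ge cT^{-1/2}$ and $\ell\le CT^{1/(N-1)}$.

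*Step 4: conclusion.* Put $r=T^{-1/4-\tau}$. For any estimator,

$$
\begin{aligned}
&\mathbb P_A(|\tilde q_T-\bar q_h|>r)+\mathbb P_B(|\tilde q_T-\bar q_h|>r)\\
&\qquad\ge\mathbb P_A(|\tilde q_T|>r)+\mathbb P_B(|\tilde q_T|\le r)-\mathbb P_B(\bar q_h\le2r)\ \ge\ 0.8-o(1).
\end{aligned}
$$

Along this sequence of sample sizes, one of the two probabilities eventually exceeds $1/3$. ∎
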